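# Minimax Regret and a Computational Gap in Non-Cooperative Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Non-Cooperative Configurable Markov Decision Process, a configurator repeatedly selects one of $M$ known transition models, and an agent responds optimally for a reward that the configurator does not know. That reward is the same in every configuration. Can the configurator exploit this when it sees only the agent's actions? We show that the answer is yes statistically and no computationally. Consider $S$ states, $A$ actions, horizon $H\lesssim S$, and $K$ episodes. For $(MSH)^2\le K\le e^{SH}$, the minimax regret is of order $\sqrt{MSH^3\log K}+MH\log K$, up to a factor $\sqrt{\log(MA)}$. If one-way functions exist and the parameters are polynomially related, the best regret achievable in polynomial time is instead $M\sqrt{SH^3}$, up to a factor $S^{o(1)}$. This larger rate is attained by an algorithm that treats the configurations as unrelated. Both lower bounds hold even when the agent's rewards are observed without noise.

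## 1 Introduction

In Reinforcement Learning (RL), the environment is often arranged by someone with goals of their own. A city chooses a road layout to limit noise, and drivers then take whichever route suits them best. Ramponi, Metelli, Concetti, and Restelli [23] modeled such situations with the Non-Cooperative Configurable Markov Decision Process (NConf-MDP), an extension of Configurable MDPs [18]. A configurator tries out transition models, watches the agent respond, and looks for the model that maximizes its own return.

What distinguishes this problem from $M$ separate estimation problems is that a single reward function explains the agent's behavior in all the configurations. The first algorithm of [23], AfOCL, observes actions and does not use this link. Its regret is $\mathcal O(MH^3S^2\rho)$, where $\rho\le SH$ depends on the agent's randomization. The second, RfOCL, uses the link, but it must observe the agent's reward, and its improved bound requires every state to be visited. Yet a city sees routes and not preferences. Can what it learns under one layout reduce the cost of testing the others?

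**Contributions** We determine the optimal regret with and without a limit on computation. The parameter ranges of the lower bounds are given in Section 5.

| Configurator | Upper bound | Lower bound |
|---|---|---|
| Unrestricted | $\mathcal O\big(\sqrt{MSH^3\log(MA)\log K}+MH\log K\big)$ | $\Omega\big(\sqrt{MSH^3\log K}+MH\log K\big)$ |
| Polynomial time | $\mathcal O\big(M\sqrt{SH^3\log K}+MH\log K\big)$ | $S^{-o(1)}M\sqrt{SH^3}$, if one-way functions exist |

The upper bounds follow from a reduction of configuration to prediction, in which the regret grows with the *square root* of the number of prediction errors (Section 4). They use action feedback only and need no ergodicity or gap assumption. The first row shows that actions alone suffice to exploit the shared reward: for large $M$, each configuration costs only $\mathcal O(\log K)$ episodes' worth of return. The second row shows that, in the worst case, an efficient configurator gains almost nothing from the shared reward (Section 5). The two rates differ by about $\sqrt{\min\{M,SH\}}$, although the model is tabular, the transitions are known, and planning for a given reward is easy. We also show that the shared reward can be exploited efficiently when the agent's decisions have a margin (Section 4.2). All proofs are in Appendix B.

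## 2 Preliminaries

An *NConf-MDP* [23] is a tuple $(\mathcal S,\mathcal A,\mathcal P,\mu,r_c,r_o,H)$. It has $S$ states, $A\ge2$ actions, time-homogeneous transition models $\mathcal P=\{p_1,\dots,p_M\}$, an initial distribution $\mu$, and a horizon $H\ge2$. The functions $r_c,r_o:\mathcal S\to[0,1]$ are the rewards of the configurator and of the agent. A policy and a configuration generate a trajectory $(s_1,a_1,\dots,a_{H-1},s_H)$, and the two returns are $\mathbb E\sum_h r_c(s_h)$ and $\mathbb E\sum_h r_o(s_h)$.

For $Y:\mathcal S\to\mathbb R$ we write $(pY)(s,a)=\sum_{s'}p(s'|s,a)Y(s')$ and $\mu Y=\sum_s\mu(s)Y(s)$. For a candidate agent reward $r\in\mathbb R^{\mathcal S}$, the optimal values under $p_i$ are $U^{i,r}_H=r$ and

$$U^{i,r}_h(s)=r(s)+\max_{a\in\mathcal A}\,(p_iU^{i,r}_{h+1})(s,a).$$

The maximizers form the set $\mathcal G^{i,r}_h(s)$ of *greedy* actions. The configurator's corresponding values are $W^{i,r}_H=r_c$ and

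$$W^{i,r}_h(s)=r_c(s)+\max_{a\in\mathcal G^{i,r}_h(s)}(p_iW^{i,r}_{h+1})(s,a).\tag{1}$$

## 3 Problem Formulation

The configurator knows $K$ and the *public data*, that is, the whole tuple except $r_o$. In episode $k$ it selects $I_k\in[M]$. As in [23], the agent plays a *Strong Stackelberg Equilibrium (SSE) response*: among the policies that maximize its own return, one that maximizes the configurator's. Let $V^i$ be the configurator's return under an SSE response to $p_i$. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{i\in[M]}V^i-V^{I_k}\Big).$$

In our upper bounds the agent may pick a different stochastic SSE response in each episode, as a function of the past. This is the adversarial agent of [23, Appendix C], without the reachability assumptions made there. In our lower bounds the agent is deterministic.

**Agent's Feedback** Under *action feedback* the configurator sees the trajectory. Under *exact reward feedback* it also sees $r_o(s_1),\dots,r_o(s_H)$, which is the noiseless case of the reward feedback of [23]. Our algorithms use the former and our lower bounds allow the latter.

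**Efficient Configurators** A possibly randomized configurator runs in *polynomial time* if, on rational data, its total running time is polynomial in $K$ and in the bit length of its input.

## 4 Residual Optimistic Configuration Learning

An observed return is random because of the transitions, which are known, and is unpredictable because of the agent's decisions, which are not. We first build an estimator that is noisy only when the agent contradicts a prediction (Section 4.1). We then give three ways of predicting (Section 4.2).

### 4.1 From Prediction to Configuration

A *potential* is a sequence $W=(W_1,\dots,W_H)$ of functions $\mathcal S\to[0,H]$ with $W_H=r_c$. A trajectory under $p_i$ *refutes* $W$ if the equation

$$W_h(s_h)=r_c(s_h)+(p_iW_{h+1})(s_h,a_h)\tag{2}$$

fails at some step $h<H$. Let $\tau$ be the first such step, with $\tau=H$ if there is none. The *residual* is

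$$\xi(W)=\frac1H\Big(\sum_{h=\tau}^H r_c(s_h)-W_\tau(s_\tau)\Big)\in[-1,1].$$

It is zero unless $W$ is refuted.

**Lemma 4.1.** *Under any SSE response to $p_i$, every potential satisfies $\mu W_1+H\,\mathbb E[\xi(W)]=V^i$. Moreover, $W^{i,r_o}$ is almost surely not refuted.*

A *predictor* is told $I_k$ and proposes a finitely supported distribution $\nu_k$ over potentials before the episode is run. Let $e_k$ be the $\nu_k$-mass of the potentials that the episode refutes. The predictor has *budget* $B$ if $\mathbb E\sum_ke_k\le B$, however the configurations are chosen. Algorithm 1 turns any predictor into a configurator.

---

**Algorithm 1** Residual Optimistic Configuration Learning (ResOCL)

1. **Input:** public data, a predictor with budget $B$, and $L=\lceil\log_2(2MK)\rceil$.
2. Set $\lambda=1/\lceil 2+\sqrt{B/(ML)}\rceil$ and $N_i=\Sigma_i=X_i=0$ for all $i\in[M]$.
3. **For** episodes $k=1,\dots,K$:
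   - Select $I_k$ maximizing the index $(\Sigma_i+\lambda X_i+L/\lambda)/N_i$, which is $+\infty$ if $N_i=0$.
   - Obtain $\nu_k$, play $p_{I_k}$, and pass the trajectory to the predictor.
   - Compute $\xi_k=\mathbb E_{W\sim\nu_k}[\xi(W)]$ and $Z_k=\mathbb E_{W\sim\nu_k}[\mu W_1]/H+\xi_k$.
   - Add $1$ to $N_{I_k}$, add $Z_k$ to $\Sigma_{I_k}$, and add $\xi_k^2$ to $X_{I_k}$.

---

**Regret Guarantees** The estimates $Z_k$ are unbiased whether or not the predictions are right. Their conditional variances, summed over all episodes and configurations, are at most $B$ in expectation.

**Theorem 4.1** (Regret of ResOCL). *With a predictor of budget $B$,*

$$\mathbb E[\mathrm{Regret}(K)]\le 4H\sqrt{MBL}+8HML.$$

### 4.2 Predicting the Agent

**Shared Predictor** The *pattern* of a reward $r$ is the collection of the sets $\mathcal G^{i,r}_h(s)$ over all $i$, $s$, and $h<H$. By (1), it determines $W^{i,r}$ for every $i$. Although a pattern has about $MSH$ entries, few patterns occur.

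**Lemma 4.2.** *As $r$ ranges over $\mathbb R^{\mathcal S}$, at most $(2eMA^2)^{SH}$ patterns occur.*

The shared predictor starts with all the patterns that occur. It lets $\nu_k$ be the law of $W^{I_k,r}$ for a uniformly random surviving pattern. After the episode, it discards the patterns whose potential was refuted.

**Theorem 4.2** (Regret with the shared reward). *The shared predictor has budget $SH\log(2eMA^2)$. With it, ResOCL satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\le4\sqrt{MSH^3L\log(2eMA^2)}+8HML.$$

**Separate Predictor** For each configuration, the separate predictor keeps a list of equations of the form (2), initially empty, and proposes one potential that satisfies them. When that potential is refuted, it adds the first violated equation to the list and finds a new potential by linear programming. No information passes between configurations.

**Theorem 4.3** (Regret in polynomial time). *The separate predictor has budget $MSH$. With it, ResOCL runs in polynomial time and satisfies*

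$$\mathbb E[\mathrm{Regret}(K)]\le4M\sqrt{SH^3L}+8HML.$$

**Perceptron Predictor** The agent has *margin* $\gamma>0$ if, for all $i$, $s$, and $h<H$, the actions in $\mathcal G^{i,r_o}_h(s)$ share one transition distribution, and every other action loses at least $\gamma$ in $(p_iU^{i,r_o}_{h+1})(s,\cdot)$. In this case a perceptron on the reward, described in Appendix B.2, shares information efficiently.

**Theorem 4.4** (Regret with a margin). *For a known margin $\gamma$, there is a polynomial-time predictor with budget $2SH^2/\gamma^2$. With it, ResOCL has expected regret $\mathcal O(H^2\sqrt{MSL}/\gamma+HML)$.*

## 5 Lower Bounds

Both lower bounds use one construction. In a part of the MDP that is almost never visited, the agent's Bellman equations run a recurrent ReLU network. The transition model supplies the weights and the unknown reward supplies the initial state. In each episode the agent reveals one output bit through one decision, and this decision determines whether the configurator can collect a return of order $H$.

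### 5.1 Statistical Limits

A network of width $\mathcal O(S)$ can emit $\Omega(SH)$ arbitrary bits. Dividing them among the configurations gives the first term below. Hiding them in one unknown configuration gives the second.

**Theorem 5.1** (Minimax lower bound). *There is a universal constant $c_0>0$ with the following property. Let $100\le H\le S$, $M\ge2$, and $8MSH\le K\le e^{SH}$, and put $L_0=\log\frac K{MSH}$. For every configurator with exact reward feedback, there is an NConf-MDP with two actions and a deterministic agent on which*

$$\mathbb E[\mathrm{Regret}(K)]\ge c_0\big(\sqrt{MSH^3L_0}+MHL_0\big).$$

For $K\ge(MSH)^2$, both $L$ and $L_0$ are of order $\log K$, so Theorems 4.2 and 5.1 agree within a factor $\mathcal O(\sqrt{\log(MA)})$. With two actions they agree within a constant in two cases. For fixed $M$ the minimax regret is $\Theta(\sqrt{SH^3\log K})$, and for $M\ge SH$ it is $\Theta(MH\log K)$.

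Reward feedback therefore hardly changes the minimax regret. This is consistent with the $M$-free bound of RfOCL, which depends on the smallest visitation probability and the smallest Q-value gap.

### 5.2 Computational Limits

We use the standard assumption that one-way functions exist.

**Assumption 1.** *There is a polynomial-time computable function that no family of polynomial-size circuits inverts, on a uniformly random input, with non-negligible probability.*

The network can also evaluate a pseudorandom function whose key is stored in $r_o$. Each configuration then appears to have almost $SH$ random bits of its own, although one short key determines them all.

**Theorem 5.2** (Polynomial-time lower bound). *Suppose Assumption 1 holds. Fix $\varepsilon\in(0,1)$ and a polynomial-time configurator with exact reward feedback. For all sufficiently large $S$ and all $H,M,K$ with*

$$S^\varepsilon\le H\le S/10,\qquad M\ge2,\qquad 8MSH\le K\le S^{1/\varepsilon},$$

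*there is an NConf-MDP with two actions, a deterministic agent, and bit length polynomial in $S$, on which*

$$\mathbb E[\mathrm{Regret}(K)]\ge S^{-\varepsilon}M\sqrt{SH^3}.$$

In this range, Theorem 4.3 is thus optimal among efficient configurators up to an arbitrarily small power of $S$. For example, with $M=SH$ and two actions, the minimax regret is $\widetilde\Theta(HM)$, while polynomial time forces regret $HM^{3/2-o(1)}$. At $K=8MSH$ the lower bound is of order $S^{-\varepsilon}H\sqrt{MK}$. For that number of episodes, no efficient configurator substantially improves on the worst-case regret of UCB1 [3], which looks only at returns.

## 6 Related Works

The closest work is [23], which introduced the problem and proved upper bounds that are constant in $K$. It gives no lower bounds. Our bounds depend on $\log K$, which Theorem 5.1 shows to be necessary, and they improve on $MH^3S^2\rho$ throughout the range of that theorem. Leaders who learn from quantal or entropy-regularized followers are studied in [6, 7]. There, action frequencies carry numerical information about the follower's values.

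Our estimator is a control variate in the spirit of doubly robust evaluation [13]. The idea of computing the known part of a trajectory exactly and sampling only the rest comes from imitation learning with known transitions [21, 22]. Lower bounds based on partly observed bits appear in [21]. Theorem 4.1 is a stochastic counterpart of the bounds of Wei and Luo [26] for bandits with loss predictions, and its proof uses a supermartingale of the type in [9].

The shared predictor is a form of halving [17]; see [14] for learning from demonstrations with several correct actions. The layer-by-layer count in Lemma 4.2 and the tent-map encoding adapt techniques for ReLU networks [5, 24]. Theorem 4.4 adapts Novikoff's argument [19]. Updating from the state of a mistake also appears in repeated inverse RL [2].

It is known that Bellman equations can compute. Papadimitriou and Tsitsiklis [20] proved P-completeness of planning, and Balaji et al. [4] simulated iterated $(\max,+,-)$ programs by value iteration. Our construction adapts this idea so that the input is held in the reward, the computation stays unobserved, and $\Omega(SH)$ outputs affect the configurator's return. Cryptographic obstacles to learning go back to [10, 25], and gaps in sample complexity to [8]. Related hardness results in RL use exponentially large state spaces [11, 15] or adversarially changing transitions [1]. Theorem 5.2 uses neither.

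## 7 Conclusions

We have given nearly matching upper and lower bounds on the regret in NConf-MDPs, for unrestricted and for polynomial-time configurators. The agent's actions contain enough information to exploit its shared reward at nearly the rate possible with reward feedback. Extracting that information is cryptographically hard in general, and it is tractable under a margin. Future work could determine the optimal dependence on the margin and treat the case $H\gg S$.

### Limitations and Societal Impact

Our bounds leave factors $\sqrt{\log(MA)}$ and $S^\varepsilon$ open, and Theorem 5.2 is conditional on Assumption 1. The hard instances require the agent to resolve very small differences in value, as the model of [23] assumes. They say nothing about boundedly rational agents. Methods for steering behavior can be used against the people being steered, and worst-case hardness should not be read as a protection for them.

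## A Notation

| Symbol | Meaning |
|---|---|
| $U^{i,r}$, $W^{i,r}$ | Values of the agent and the configurator under $p_i$, for agent reward $r$ |
| $\xi_k$, $e_k$, $B$ | Residual, refuted mass, and budget |
| $L$, $L_0$ | $\lceil\log_2(2MK)\rceil$ and $\log(K/(MSH))$ |
| $T$, $\mathcal T$ | $\lfloor H/8\rfloor$ and $\{H-3-h:h\in[T]\}$ |
| $(x)_+$ | $\max\{x,0\}$, applied coordinatewise |

## B Missing Proofs

### B.1 Proofs of Section 4.1

*Proof of Lemma 4.1.* Equation (2) holds for $h<\tau$, so

$$\sum_{h<\tau}r_c(s_h)+W_\tau(s_\tau)=W_1(s_1)+\sum_{h=1}^{H-1}\mathbb 1\{h<\tau\}\big[W_{h+1}(s_{h+1})-(p_iW_{h+1})(s_h,a_h)\big].$$

The event $\{h<\tau\}$ is determined by $(s_1,a_1,\dots,s_h,a_h)$. Hence the right side has mean $\mu W_1$. The left side equals $\sum_{h\le H}r_c(s_h)-H\xi(W)$, which proves the first claim.

For the second claim, take any policy, any reward $r$, and any functions $Y_1,\dots,Y_H$ with $Y_H=r$. Telescoping gives

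$$\mu Y_1-\mathbb E\sum_{h\le H}r(s_h)=\mathbb E\sum_{h<H}\big[Y_h(s_h)-r(s_h)-(p_iY_{h+1})(s_h,a_h)\big].$$

With $r=r_o$ and $Y=U^{i,r_o}$, every bracket is nonnegative. So a policy is optimal for the agent exactly when it almost surely takes greedy actions.

For such a policy, take $r=r_c$ and $Y=W^{i,r_o}$. By (1), the brackets are again almost surely nonnegative, and they vanish for the policy that attains the maxima in (1). An SSE response maximizes the configurator's return among optimal policies, so it also makes them vanish almost surely. This is (2). ∎

*Proof of Theorem 4.1.* Let $v_i=V^i/H$ and $v^*=\max_iv_i$. Let $\mathbb E_k$ condition on everything that precedes trajectory $k$, including $I_k$ and $\nu_k$. Lemma 4.1 gives $Z_k-v_{I_k}=\xi_k-\mathbb E_k\xi_k$. Since $\lambda\le1/2$ and $e^{x-x^2}\le1+x$ for $|x|\le1/2$,

$$\mathbb E_k\exp(\pm\lambda\xi_k-\lambda^2\xi_k^2)\le1\pm\lambda\mathbb E_k\xi_k\le\exp(\pm\lambda\mathbb E_k\xi_k).$$

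Thus, for each $i$ and each sign, $\exp(\pm\lambda(\Sigma_i-N_iv_i)-\lambda^2X_i)$ is a nonnegative supermartingale that starts at 1. By Ville's maximal inequality, with probability at least $1-2Me^{-L}\ge1-1/K$, we have at all times and for all $i$

$$|\Sigma_i-N_iv_i|\le\lambda X_i+L/\lambda.$$

On this event, the index of an optimal configuration is always at least $v^*$, and the index of $i$ is at most $v_i+2(\lambda X_i+L/\lambda)/N_i$. Apply both facts in the last episode in which $i$ is selected. Since $X_i$ never decreases, the final values of the counters satisfy

$$(N_i-1)(v^*-v_i)\le2\lambda X_i+2L/\lambda.$$

This is trivial when $N_i\le1$. Next, $|\xi_k|\le e_k\le1$, so $\mathbb E\sum_iX_i\le B$. Summing over $i$ and adding the contribution of the failure event gives

$$\mathbb E[\mathrm{Regret}(K)]/H\le M+1+2\lambda B+2ML/\lambda.$$

The result follows from $\lambda\le\sqrt{ML/B}$, $1/\lambda\le3+\sqrt{B/(ML)}$, and $M+1\le2ML$. ∎

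### B.2 Proofs of Section 4.2

*Proof of Lemma 4.2.* Let $\Phi(m,S)$ be the largest number of sign vectors in $\{-,0,+\}^m$ realized by $m$ linear forms on $\mathbb R^S$. A new nonzero form splits a cell into at most three parts, and only if the cell meets its kernel. Hence $\Phi(m,S)\le\Phi(m-1,S)+2\Phi(m-1,S-1)$, with $\Phi(0,S)=\Phi(m,0)=1$. By induction, $\Phi(m,S)\le\sum_{j\le S}2^j\binom mj$, which is at most $(2em/S)^S$ for $m\ge S$.

Fix the greedy sets at all steps after $h$, in all configurations. For the rewards that produce these sets, $U^{i,r}_{h+1}$ is the value of one fixed policy, so it is a fixed linear function of $r$. The greedy sets at step $h$ are then determined by the signs of the $m=MSA^2$ linear forms

$$(p_iU^{i,r}_{h+1})(s,a)-(p_iU^{i,r}_{h+1})(s,a').$$

Each of the $H-1$ steps therefore multiplies the count by at most $(2eMA^2)^S$. ∎

*Proof of Theorem 4.2.* By Lemma 4.1, the pattern of $r_o$ almost surely survives forever. Episode $k$ multiplies the number of survivors by $1-e_k\le\exp(-e_k)$. Lemma 4.2 then gives $\sum_ke_k\le SH\log(2eMA^2)$. Apply Theorem 4.1. ∎

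*Proof of Theorem 4.3.* By Lemma 4.1, $W^{i,r_o}$ satisfies every equation in list $i$, so the linear program is always feasible. An added equation is violated by a solution of the earlier ones. It therefore lowers the dimension of their affine solution space, which is initially $S(H-1)$. So each configuration has at most $SH$ refutations, and Theorem 4.1 applies with $B=MSH$.

Each linear program has box constraints and at most $SH$ equations with coefficients from the public data. A solution of polynomial bit length can be found in polynomial time. The counters of Algorithm 1 are sums of at most $K$ rationals of polynomial bit length. ∎

*Proof of Theorem 4.4.* Start with $\hat r_1=0$. In episode $k$, let $\hat\pi$ be a deterministic policy that is greedy for $\hat r_k$ under $p_{I_k}$ at every state and step. Propose the configurator's value function under $\hat\pi$. If it is not refuted, set $\hat r_{k+1}=\hat r_k$.

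If it is first refuted at step $\tau$, let $\phi\in\mathbb R^{\mathcal S}$ count the visits to each state during steps $\tau,\dots,H$. Let $\hat\phi$ be the expected counts when $\hat\pi$ is followed from $s_\tau$ at step $\tau$. Set $\hat r_{k+1}=\hat r_k+\phi-\hat\phi$. All of this takes polynomial time.

At a refutation, $a_\tau$ and $\hat\pi_\tau(s_\tau)$ have different transition distributions. The former is greedy for $r_o$, so the latter loses at least $\gamma$. The agent continues greedily for $r_o$, while $\hat\pi$ is optimal for $\hat r_k$. Conditionally on the history up to $(s_\tau,a_\tau)$, we obtain

$$\mathbb E\langle r_o,\phi-\hat\phi\rangle\ge\gamma,\qquad\mathbb E\langle\hat r_k,\phi-\hat\phi\rangle\le0,\qquad\|\phi-\hat\phi\|_2^2\le2H^2.$$

Let $\bar n$ be the expected number of refutations. Summing over episodes gives $\mathbb E\|\hat r_{K+1}\|_2^2\le2H^2\bar n$ and

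$$\gamma\bar n\le\mathbb E\langle r_o,\hat r_{K+1}\rangle\le\sqrt{2SH^2\bar n}.$$

Thus $\bar n\le2SH^2/\gamma^2$. Apply Theorem 4.1. ∎

### B.3 Proofs of Section 5.1

We first analyze an *urn problem* with $M$ arms and $K$ rounds. Each arm $i<M$ is a table of $d$ bits, where $d$ is a positive multiple of 8. Its mean is the fraction of ones, and pulling it reveals a uniformly random cell together with its bit. Arm $M$ reveals nothing and has the known mean $v=(w+g/2)/d$, where $w$ and $g$ are integer parameters. Regret is measured against the largest mean.

Under the prior $P_0$, the tables are independent and uniform among those with $w$ ones. The prior $P_i$, for $1\le i<M$, is the same except that table $i$ has $w+g$ ones. The next lemma is a change-of-measure argument in the style of [16].

**Lemma B.1.** *Let $M\ge2$, $K\ge8MSH$, and $d\le SH$. Suppose that either*

- *(a) $w=d/2$, $1\le g\le d/8$, and $g^2\le dL_0/2$; or*
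- *(b) $w=0$, $g=d/2$, and $d\le4L_0$.*

*Then every learner has expected regret at least $Mg/64$ under one of $P_0,\dots,P_{M-1}$.*

*Proof.* Draw in advance an infinite sequence of cells for each table. List the bits of table $i$ in the order in which their cells first occur. This list is a uniformly random arrangement, independent of the cell sequences and of the other tables. We claim that the KL divergence of the law of its first $d/8$ entries under $P_0$ from their law under $P_i$ is at most $L_0/2$.

In case (a), condition on fewer than $d/8$ entries. Let $q$ and $q'$ be the probabilities that the next entry is 1 under $P_0$ and $P_i$. Then $q'\in[3/8,5/7]$ and $|q-q'|\le8g/(7d)$. Therefore

$$\mathrm{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}\le\frac{6.4\,g^2}{d^2},$$

and the chain rule bounds the total by $g^2/d\le L_0/2$.

In case (b), all entries are 0 under $P_0$. Under $P_i$, after fewer than $d/8$ zeros, the next entry is 0 with probability at least $3/7>1/e$. The total is at most $d/8\le L_0/2$. This proves the claim.

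Let $E_i$ be the event that arm $i$ is pulled at most $d/8$ times. Under each prior, every suboptimal arm has gap at least $g/(2d)$. If $P_0(E_i)<1/2$ for all $i<M$, the expected regret under $P_0$ is at least

$$(M-1)\cdot\frac12\cdot\frac d8\cdot\frac g{2d}\ge\frac{Mg}{64}.$$

Otherwise, $P_0(E_i)\ge1/2$ for some $i$. The event $E_i$ depends on list $i$ only through its first $d/8$ entries, and all other randomness has the same law under $P_0$ and $P_i$. By data processing,

$$\frac{L_0}2\ge\mathrm{kl}\big(P_0(E_i),P_i(E_i)\big)\ge\frac12\log\frac1{P_i(E_i)}-\log2.$$

Hence $P_i(E_i)\ge e^{-L_0}/4=MSH/(4K)$. Under $P_i$, arm $i$ is the only optimal arm, so the expected regret is at least $\frac{MSH}{4K}\cdot\frac K2\cdot\frac g{2d}\ge Mg/16$. ∎

We now embed urn problems in NConf-MDPs. Let $H\ge100$, $T=\lfloor H/8\rfloor$, and $\mathcal T=\{H-3-h:h\in[T]\}\subseteq[H/2,H-4]$. A *program* consists of rational matrices $\Lambda^1,\dots,\Lambda^{M-1}$ of size $n\times n$, readout vectors $c_1,\dots,c_m\in\mathbb Q^n$, and sets $\mathcal C_1,\dots,\mathcal C_{M-1}\subseteq[m]\times\mathcal T$ of $d$ cells each. A *secret* $\theta\in[0,1]^n$ determines the network states and the tables by

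$$z^i_0=\theta,\qquad z^i_{t+1}=(\Lambda^iz^i_t)_+,\qquad b_i(j,t)=\mathbb 1\{\langle c_j,z^i_t\rangle>0\}\quad\text{for }(j,t)\in\mathcal C_i.$$

We only use secrets for which these inner products are nonzero.

**Lemma B.2.** *Let $4n+m+2T+1\le S$, $K\ge2$, and $v\in[0,1]\cap\mathbb Q$. For every program and secret there is an NConf-MDP with $S$ states, two actions, $M$ configurations, and a deterministic SSE agent such that:*

1. *The public data do not depend on $\theta$ and are computable in polynomial time.*
2. *$V^i$ is $T/2$ times the mean of table $b_i$ for $i<M$, and $V^M=Tv/2$.*
3. *An episode under $p_i$, with exact reward feedback, can be simulated in polynomial time and within total variation $K^{-3}$ from the public data and one pull of arm $i$.*

*Proof.* The states are:

- an absorbing sink $\bot$;
- a clock $\alpha_1,\dots,\alpha_T$, where $\alpha_1$ is the initial state;
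- a deterministic prize chain $\omega_1\to\dots\to\omega_T\to\bot$;
- decision states $q_1,\dots,q_m$;
- four hidden states $l^+,l^-,l^\circ,l^\bullet$ for each neuron $l\in[n]$, with $l^\circ\to l^\bullet\to\bot$.

We add unreachable states to reach a total of $S$. Unassigned probability always goes to $\bot$, and the actions $0$ and $1$ coincide unless stated otherwise.

The reward $r_c$ is 1 on the prize chain and 0 elsewhere. Let $r(l^\circ)=\theta_l$, $r(l^\bullet)=-\theta_l$, and $r=0$ elsewhere. Set $r_o=(1+r)/2$, which has the same greedy actions as $r$.

Let $\beta=K^{-3}/(1+\Xi)$, where $\Xi$ is the largest $\ell_1$ norm of a readout or of a row of some $\Lambda^i$. For $c\in\mathbb Q^n$, let $\Gamma(c)$ put mass $\beta|c_l|$ on $l^+$ if $c_l>0$, and on $l^-$ if $c_l<0$. Writing $\Lambda^i_l$ for row $l$, the model $p_i$ with $i<M$ has these transitions:

| State | Action 1 | Action 0 |
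|---|---|---|
| $l^+$ | $\Gamma(\Lambda^i_l)$, and mass $\beta$ on $l^\circ$ | $\Gamma(-\Lambda^i_l)$ |
| $l^-$ | $\Gamma(-\Lambda^i_l)$ | $\Gamma(-\Lambda^i_l)$ |
| $q_j$ | $\Gamma(c_j)$, and mass $1/2$ on $\omega_1$ | $\Gamma(-c_j)$ |

From $\alpha_h$, the process either advances along the clock or jumps to some $q_j$. We choose the jump probabilities so that a jump always occurs and $(j,H-3-h)$ is uniform on $\mathcal C_i$. The model $p_M$ equals $p_1$, except that $\alpha_1$ moves to $\omega_1$ with probability $v/2$ and to $\bot$ otherwise. This proves claim 1.

Fix $i<M$. Let $u_t$ be the optimal value for $r$ when $t$ rewards remain to be collected, so that $u_1=r$. Then $u_t(l^\circ)=\theta_l\mathbb 1\{t=1\}$. Put $y_t(l)=u_t(l^+)-u_t(l^-)$. By construction, $\Gamma(c)u_t-\Gamma(-c)u_t=\beta\langle c,y_t\rangle$. The Bellman equations at $l^+$ and $l^-$ give

$$y_1=0,\qquad y_{t+1}=\beta\big(\Lambda^iy_t+\theta\,\mathbb 1\{t=1\}\big)_+.$$

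By induction, $y_{t+2}=\beta^{t+1}z^i_t$ for all $t\ge0$.

After a jump from $\alpha_h$, the agent is in $q_j$ at step $h+1$. With $t=H-3-h$, there remain $t+2$ rewards after that step. The sink and the prize states have value 0 for $r$. Hence the advantage of action 1 over action 0 is

$$\beta\langle c_j,y_{t+2}\rangle=\beta^{t+2}\langle c_j,z^i_t\rangle.$$

Every optimal policy therefore plays $b_i(j,t)$ there. The prize chain cannot be reached from the hidden states, and once entered it is completed by step $2T+1\le H$. So all optimal policies give the configurator the return in claim 2, and all are SSE responses. We let the agent play its smallest greedy action.

For claim 3, the pulled cell and its bit specify the trajectory up to and including the decision. The simulator then redirects the mass $\Gamma(\pm c_j)$, which is at most $K^{-3}$, to $\bot$. In a simulated trajectory all other actions are 0 and all agent rewards are $1/2$. Episodes under $p_M$ need only the public data. ∎

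Running a configurator on these simulated episodes yields an urn learner. The real and simulated interactions are within total variation $K^{-2}$, and urn regret lies in $[0,K]$. Therefore

$$\mathbb E[\mathrm{Regret}(K)]\ge\frac T2\Big(\mathbb E[\text{urn regret}]-\frac1K\Big).\tag{3}$$

*Proof of Theorem 5.1.* Suppose that a single program realizes, through different secrets, every collection of tables in the supports of $P_0,\dots,P_{M-1}$. Then the configurator yields one urn learner for all of them. By Lemma B.1 and (3), some secret gives expected regret at least $TMg/256$. We construct such a program for each case of Lemma B.1.

Let $m=\lfloor S/16\rfloor$ and $D=mT\ge SH/200$. We use $n\le2m+4$ neurons, so $4n+m+2T+1\le13S/16+17\le S$. Note that $2\le L_0\le SH$.

One neuron holds the constant 1. For each $j\in[m]$, two neurons are updated by

$$x_j\leftarrow(2x_j-4x_j')_+,\qquad x_j'\leftarrow(2x_j-4x_j'-\tfrac12)_+.$$

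If initially $x_j\in[0,1]$ and $x'_j=(x_j-\frac12)_+$, these relations persist, and $x_j$ follows the tent map $x\mapsto\min\{2x,2-2x\}$. Any sequence of signs of $x_j-\frac12$ at times $0,\dots,H-1$ can be obtained. Indeed, put $x_j(H)=\frac12$ and work backwards, setting $x_j(t)=x_j(t+1)/2$ for a negative sign and $x_j(t)=1-x_j(t+1)/2$ for a positive one. Thus the secret can assign arbitrary bits to all $D$ cells.

*Case (b).* Let $d$ be the largest multiple of 8 not exceeding $\min\{D,4L_0\}$, so that $d\ge\max\{8,L_0/400\}$. All tables use the same $d$ cells. Add a neuron that keeps a secret value $\eta$. Add two more neurons, which $\Lambda^i$ sets to $\delta^\pm=(\pm(M\eta-i))_+$. The readouts are $x_j-\frac12-\delta^+-\delta^-$.

With $\eta=0$, all tables are zero. With $\eta=\iota/M$, table $\iota$ is arbitrary and the others are zero. This realizes case (b) with $g=d/2$, and gives regret $\Omega(HML_0)$.

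*Case (a).* If $D\le32ML_0$, then $\sqrt{MSHL_0}\le80ML_0$ and case (b) already proves the theorem. Otherwise, let

$$d=8\lfloor D/(8M)\rfloor\ge D/(2M)\ge16L_0,\qquad g=\lfloor\sqrt{dL_0}/2\rfloor.$$

Then $\sqrt{dL_0}/4\le g\le d/8$, and the conditions of case (a) hold. Give the tables disjoint sets of $d$ cells and use the readouts $x_j-\frac12$. Every collection of tables is realized, so the regret is $\Omega(HM\sqrt{dL_0})=\Omega(\sqrt{MSH^3L_0})$.

The larger of the two bounds is at least half of their sum. ∎

### B.4 Proofs of Section 5.2

We use the following consequence of Assumption 1 [10, 12]. There is a polynomial-time computable family $F_\chi:\{0,1\}^{2\kappa}\to\{0,1\}$, with keys $\chi\in\{0,1\}^\kappa$, that is *pseudorandom*. This means that every family of randomized oracle circuits of size polynomial in $\kappa$ distinguishes $F_\chi$, for uniform $\chi$, from a uniformly random function with advantage $\kappa^{-\omega(1)}$. As usual, we omit the exponentially small error of sampling rational probabilities with fair coins.

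*Proof of Theorem 5.2.* For some constant $\zeta\ge1$, the map $(\chi,x)\mapsto F_\chi(x)$ has a layered circuit with at most $\kappa^\zeta$ nodes. We take its gates to be AND, NOT, and copy gates that read only the preceding layer. Let $\ell\le\kappa^\zeta$ be its depth. Set

$$\kappa=\lfloor S^{\varepsilon/(2\zeta)}\rfloor,\quad m=\lfloor S^{1-\varepsilon}\rfloor,\quad d=8\lfloor mT/8\rfloor,\quad w=d/2,\quad g=\lfloor\sqrt d\rfloor.$$

All of $S,H,M,K$ are polynomially bounded in $\kappa$. For large $S$, case (a) of Lemma B.1 applies, because $L_0\ge2$.

*Step 1: the program.* Fix public labels $\sigma_1,\dots,\sigma_{M-1}\in\{0,1\}^\kappa$ and an injective binary encoding $\mathrm{enc}:[m]\times[2H]\to\{0,1\}^\kappa$. The network contains:

- a constant neuron;
- $\kappa$ neurons that keep the key $\chi$, which is part of the secret;
- a shift register of $H$ neurons, numbered from 0, in which only neuron $t$ is on at time $t$;
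- $m$ copies of the circuit, with gates $(x+y-1)_+$, $(1-x)_+$, and $(x)_+$.

Under $\Lambda^i$, the input layer of copy $j$ at time $t+1$ is set to $(\chi,\sigma_i,\mathrm{enc}(j,t+1+\ell))$. Each of these bits is a linear function of the key, constant, and register neurons at time $t$, with weights that do not depend on $\chi$.

One layer is evaluated per time step, and $\ell+1\le S^{\varepsilon/2}+1\le H/2$ for large $S$. So at every time $t\in\mathcal T$, copy $j$ outputs $F_\chi(\sigma_i,\mathrm{enc}(j,t))$. Readout $j$ is this output minus $\frac12$. All tables use one fixed set $\mathcal C$ of $d$ cells. Since $n\le1+\kappa+H+m\kappa^\zeta=H+o(S)$ and $H\le S/10$, Lemma B.2 applies.

*Step 2: choosing the labels.* For an oracle $f$, call $(f(\sigma,\mathrm{enc}(j,t)))_{(j,t)\in\mathcal C}$ the *table of $\sigma$*. For $\iota\in\{0,\dots,M-1\}$, consider this experiment.

1. For each $i<M$, draw $\kappa d$ independent uniform labels. Let $\sigma_i$ be the first whose table has the number of ones that $P_\iota$ prescribes for arm $i$. If there is none, abort and set $R=0$.
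2. Build the public data from $\sigma_1,\dots,\sigma_{M-1}$.
3. Run the configurator on episodes simulated from these tables, and let $R\in[0,K]$ be its urn regret.

If the configurator exceeds its polynomial time bound, we stop it and play arm $M$ thereafter. The experiment then takes time polynomial in $\kappa$. By claims 1 and 3 of Lemma B.2, it needs only oracle access to $f$ and never uses a key.

*Step 3: a random oracle.* Let $f$ be uniformly random. Giving each drawn label an independent uniform table changes the experiment only if two labels coincide. This has probability at most $(M\kappa d)^22^{-\kappa}$.

By Stirling's formula and $g\le\sqrt d$, a uniform table has exactly $w$ ones with probability $\Omega(d^{-1/2})$, and the same holds for $w+g$ ones. Both probabilities exceed $1/d$ for large $S$. The modified experiment therefore aborts with probability at most $Me^{-\kappa}$.

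Given that it does not abort, the selected tables have law $P_\iota$. The selected labels are independent, uniform, and independent of those tables, because the selection looks only at tables. Hence the configurator with uniformly random labels is one randomized urn learner, the same for every $\iota$. Lemma B.1 provides an $\iota$ for which

$$\mathbb E[R]\ge\frac{Mg}{64}-K\big((M\kappa d)^22^{-\kappa}+Me^{-\kappa}\big)=\frac{Mg}{64}-o(1).$$

*Step 4: a pseudorandom oracle.* Hardwire $S,H,M,K$ and this $\iota$ into a circuit that runs the experiment and accepts with probability $R/K$. By pseudorandomness, replacing $f$ with $F_\chi$ changes $\mathbb E[R]$ by at most $K\kappa^{-\omega(1)}=o(1)$. This holds uniformly over the admissible parameters, since for each $\kappa$ we may hardwire the worst of the finitely many choices.

Consequently, some key and some labels give expected urn regret at least $Mg/64-o(1)$. By Step 1 they define an NConf-MDP of polynomial bit length with exactly these tables. By (3), the configurator's expected regret on it is at least

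$$\frac T2\Big(\frac{Mg}{64}-o(1)\Big)=\Omega\big(MH\sqrt{S^{1-\varepsilon}H}\big).$$

For large $S$, this exceeds $S^{-\varepsilon}M\sqrt{SH^3}$. ∎
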